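# How much must prices reveal? Collusion and information leakage in a pricing duopoly with multinomial logit demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loots and den Boer (2023) built a price algorithm that learns to collude by decoding the competitor's private sales from public prices, and argued that information transfer through prices is unavoidable. We determine how much of it is unavoidable. We work in their duopoly, with a smooth Pareto optimal notion of collusion and firms that start simultaneously. Suppose that each firm's expected regret may grow like $g(t)\sqrt t$, where $g\ge1$ is nondecreasing and $o(\sqrt t)$. Then the least worst-case information that prices reveal about sales by time $t$ is of order $\sum_{2^k\le t}g(2^k)^{-\alpha}$. Here $\alpha=1$ for algorithms that are deterministic given a shared random seed, and $\alpha=2$ if they may randomize privately. The optimal regret rate $\sqrt t$ therefore forces leakage of order $\ln t$. At the cost of a polylogarithmic factor in regret, the firms can collude forever while revealing an arbitrarily small fraction of one bit in total.

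**KEYWORDS** algorithmic collusion, demand learning, dynamic pricing, information leakage, lower bounds

## 1 | INTRODUCTION

### 1.1 | Background and motivation

Price algorithms that aim to collude have to learn the cartel price from sales, and a firm usually sees only its own. The Collude-or-Compete algorithm of Loots and den Boer (2023) solves this problem by reverse engineering. Each firm runs a copy of the other's code and works out which sales would explain the price that it observes. Assuming that this decoding succeeds, the firms hold the same data, recognize deviations at once, and have expected regret $\tilde O(t^{3/4})$ relative to the collusive revenue.

This mechanism passes the entire sales record to the competitor. Some transfer is clearly needed, since a price that never depends on sales cannot learn. That leaves a wide range, from a fraction of a bit in total to a constant amount per customer. We find the right amount for every regret budget, up to constant factors.

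### 1.2 | Legal environment

Liability for collusion typically turns on evidence of communication (Harrington, 2018). Loots and den Boer regard the information in their prices as an unavoidable by-product of learning, and ask where lawmakers should draw the line. One candidate is a limit on how much prices may reveal. We study what such a limit could achieve, and make no claim about the legality of any algorithm.

### 1.3 | Related literature

Algorithms with built-in collusion are also studied by Meylahn and den Boer (2022), who take demand to be public, and by Aouad and den Boer (2021), who show that own sales can suffice for learning in an assortment game. Wu and Zeevi (2026) compare sellers that do and do not model their competitors' prices. Pandey and Murthy (2026) measure mutual information between prices and demand in simulations, and find it also among learners that cannot collude. We know of no earlier bounds on the least information that colluding algorithms must reveal.

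Our measure of leakage is a causal version (Massey, 1990) of the internal information cost of Barak et al. (2013). Our policies borrow two devices. The first is Gaussian noise, from differential privacy (Dwork & Roth, 2014; see Chen et al., 2022, for privacy in pricing). The second is rounding to a randomly shifted grid, from replicable learning (Impagliazzo et al., 2022). Esfandiari et al. (2023) and Deb and Banerjee (2026) study the regret cost of replicability in bandits. Bun et al. (2023) find a quadratic gap between replicability and privacy that resembles the gap between our two exponents.

Our lower bound starts from the van Trees method (Gill & Levit, 1995), applied along an uninformative direction as in Keskin and Zeevi (2014). The closest technical result is that of Barnes and Özgür (2021), who bound Fisher information by mutual information for independent samples with sub-Gaussian scores. In our problem the experiments are adaptive, the two firms' observations are dependent, and the costs of different time scales must be added. We also need a stronger inequality for policies without private randomization.

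### 1.4 | Contributions and insights

All results assume a common starting time and a twice continuously differentiable target price, and concern expected performance.

First, we construct policies that attain regret $O(g(t)\sqrt t)$ with leakage $O(\sum_{2^k\le t}g(2^k)^{-\alpha})$. Compared with the collusive module of Collude-or-Compete, leakage falls from order $t$ to any $\varepsilon>0$, while regret falls from $\tilde O(t^{3/4})$ to $\tilde O(\sqrt t)$. With a shared seed, each firm can still compute all of the other's prices in advance, with probability at least $1-\varepsilon$.

Second, and this is our main result, we prove a matching lower bound for every Pareto optimal notion of collusion. It yields an exact criterion for finite total leakage.

Third, we show that the same bounds govern learning the Nash equilibrium, when performance is measured by distance to the target price. In order of magnitude, learning to collude thus requires no more information transfer than learning to compete.

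### 1.5 | Organization of the paper

Section 2 gives the model and Section 3 the policy. Section 4 states the bounds, and Section 5 discusses them. The proofs are in the Supporting Information.

## 2 | COLLUSION AND LEAKAGE IN A PRICING DUOPOLY

### 2.1 | Static model

Firm $j\in\{1,2\}$ charges $p_j\ge0$, and $\neg j$ denotes its competitor. For $\theta=(a_1,b_1,a_2,b_2)$ in $\Theta:=(\mathbb R\times(0,\infty))^2$, let

$$v_j:=e^{a_j-b_jp_j},\qquad \lambda_0:=\frac1{1+v_1+v_2},\qquad \lambda_j:=v_j\lambda_0,\qquad r_j(\mathbf p;\theta):=p_j\lambda_j .$$

A customer buys product $j$ with probability $\lambda_j$ and nothing with probability $\lambda_0$. The unknown parameter lies in a known compact convex set $\Xi\subset\Theta$ with nonempty interior.

We fix a twice continuously differentiable notion of collusion $\psi:\Theta\to(0,\infty)^2$ such that each $\psi(\theta)$ is Pareto optimal for $(r_1,r_2)$. Equal relative gains, equal absolute gains, and Nash bargaining all qualify, by Theorems 1–3 of Loots and den Boer (2023).

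### 2.2 | Dynamic model

In period $s=1,2,\dots$ the firms post $\mathbf p(s)$. Given the past and these prices, the sales vector $\mathbf d(s)\in\{(0,0),(1,0),(0,1)\}$ has the logit law $\lambda(\cdot\mid\mathbf p(s))$. Superscripts denote histories, as in $d_j^t=(d_j(1),\dots,d_j(t))$.

A *policy* for firm $j$ sets $p_j(s)$ as a measurable function of $\mathbf p^{s-1}$, $d_j^{s-1}$, a shared seed $U=(U_0,U_1,\dots)$, and a private coin $Z_j(s)$. All $U_k$ and $Z_j(s)$ are independent and uniform on $[0,1]$. Let $\Pi_2$ be the set of all policy pairs, and let $\Pi_1$ consist of those that use no private coins. Policies in the sense of Loots and den Boer use neither seed nor coins, so they lie in $\Pi_1$.

We use their definition of regret, counted from the common starting time:

$$R_j(t):=\sum_{s\le t}\big(r_j(\psi(\theta);\theta)-d_j(s)p_j(s)\big).$$

One firm's regret can be negative. A bound for both firms, however, controls the price error

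$$\ell(s):=\min\{\|\mathbf p(s)-\psi(\theta)\|^2,1\}.$$

**Lemma 1.** *There is a constant $K$, depending only on $\Xi$ and $\psi$, such that $\mathbb E_\theta\sum_{s\le t}\ell(s)\le K\max_j\mathbb E_\theta R_j(t)$ for all policy pairs, all $\theta\in\Xi$, and all $t$.*

### 2.3 | Information leakage

After period $s$, firm $\neg j$ has observed $O_{\neg j}(s):=(U,\mathbf p^s,d_{\neg j}^s)$. Write $I$ and $H$ for mutual information and entropy, in nats. We define the *leakage* as

$$L(t;\theta):=\sum_{j=1}^2\sum_{s\le t}I_\theta\big(p_j(s);\,d_j^{s-1}\,\big|\,O_{\neg j}(s-1)\big).\tag{1}$$

Each term is what a new price tells the competitor about the firm's past sales.

**Lemma 2.** *For every policy pair,*

$$L(t;\theta)=\sum_{j=1}^2\Big(\sum_{s\le t}H_\theta\big(d_j(s)\mid \mathbf p(s),d_{\neg j}(s)\big)-H_\theta\big(d_j^t\mid O_{\neg j}(t)\big)\Big).\tag{2}$$

Thus leakage is the uncertainty about the competitor's sales that the demand model leaves, minus the uncertainty that remains after reverse engineering the prices. If prices are bounded and all but the latest sales can be decoded, as intended in Collude-or-Compete, then leakage is of order $t$.

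For a prior $\mu$ on $\Xi$, let $L(t;\mu)$ be (1) computed with $\theta\sim\mu$ unobserved. Since $p_j(s)$ is independent of $\theta$ given $d_j^{s-1}$ and $O_{\neg j}(s-1)$, each term then equals $I(p_j(s);\theta,d_j^{s-1}\mid O_{\neg j}(s-1))$. This version therefore also counts what prices reveal about $\theta$, and is at least $\int L(t;\theta)\,d\mu$. Our upper bounds hold for every prior, including point masses. Our lower bounds hold already for $L(t;\theta)$.

## 3 | DISCREET COLLUSION

### 3.1 | Estimating the cartel price from own sales

We use the five *test pairs* $(1,1),(2,1),(3,1),(1,2),(1,3)$. Let $\mathbf m_j(\theta)\in\mathbb R^5$ list the values of $\lambda_j$ at these pairs.

**Lemma 3.** *For each $j$ there is a compactly supported $C^2$ map $\mathbf h_j:\mathbb R^5\to\mathbb R^2$ with $\mathbf h_j(\mathbf m_j(\theta))=(\ln\psi_1(\theta),\ln\psi_2(\theta))$ for all $\theta\in\Xi$.*

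Each firm can therefore estimate its competitor's cartel price as well as its own. The idea of the policy is to estimate more accurately than it prices. The posted price then says little that the competitor could not work out alone.

### 3.2 | Formulation of the policy

A *budget function* is a nondecreasing map $g:\mathbb N\to[1,\infty)$. Put

$$g_k:=g(2^k),\qquad n_k:=\lceil g_k2^{k/2}\rceil,\qquad \sigma_k^2:=g_k2^{-k/2}.$$

Epoch $k\ge0$ consists of periods $2^k,\dots,2^{k+1}-1$. It is *active* if $5n_k<2^k$. In an inactive epoch both firms charge $1$.

**Policy $\mathrm{DC}_\alpha(g)$ for firm $j$ in an active epoch $k$**

**(A) Test.** Cycle $n_k$ times through the test pairs, charging the $j$th component. Let $\bar{\mathbf d}_j\in[0,1]^5$ be the firm's average sales at the five pairs.

**(B) Estimate.** Compute $(x_{j1},x_{j2}):=\mathbf h_j(\bar{\mathbf d}_j)$.

**(C) Blur and commit.** Charge $\exp(\tilde x_j)$ for the rest of the epoch, where

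$$\tilde x_j:=\begin{cases}\sigma_k\big(\lfloor x_{jj}/\sigma_k+U_k\rfloor-U_k+\tfrac12\big)&\text{if }\alpha=1,\\ x_{jj}+\sigma_kN_{jk}&\text{if }\alpha=2.\end{cases}\tag{3}$$

Here $N_{jk}$ is a standard normal variable generated from the current private coin.

For $\alpha=1$, firm $j$ *predicts* its competitor's committed price by evaluating (3) with $x_{j,\neg j}$ in place of $x_{jj}$. All other prices are fixed by the schedule.

## 4 | POLICY PERFORMANCE AND ITS LIMITS

For a budget function $g$ and $c>0$, define

$$G_\alpha(t,c):=\sum_{k\ge0:\ 2^k\le t,\ g_k\le c2^{k/2}}g_k^{-\alpha}.$$

The last restriction omits times at which the regret budget is linear. The omitted terms are at most $(c2^{k/2})^{-\alpha}$, so they do not affect convergence.

### 4.1 | Upper bound

**Theorem 1.** *There is a constant $K$, depending only on $\Xi$ and $\psi$, with the following property. Let $\alpha\in\{1,2\}$, let $g$ be a budget function, and let both firms use $\mathrm{DC}_\alpha(g)$. This pair lies in $\Pi_\alpha$, and for all $t$, $j$, $\theta\in\Xi$, and priors $\mu$,*

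$$|\mathbb E_\theta R_j(t)|\le Kg(t)\sqrt t,\qquad L(t;\mu)\le KG_\alpha(t,1).$$

*If $\alpha=1$, the probability that some prediction up to time $t$ is wrong is at most $KG_1(t,1)$.*

Both forms of blurring are unbiased, so they cost $O(\sigma_k^2)$ per period. The two firms' estimates differ by about $\sigma_k/g_k$. Gaussian noise then leaks $O(g_k^{-2})$ per epoch. Rounding leaks mainly when the estimate is near a grid boundary, which has probability $O(g_k^{-1})$.

*Remark 1 (no randomization).* Fix a prior $\mu$ and $\varepsilon>0$, and take $g(t)=A\ln^2(et)$ with $A$ large. Since $L(\infty;\mu)$ is an average over the seed, some fixed seed gives $\mathrm{DC}_1(g)$ total leakage at most $\varepsilon$ under $\mu$. The resulting policy is deterministic. Its rounding error is at most $\sigma_k$, so the proof of Theorem 1 gives regret $O(2^k\sigma_k)$ in epoch $k$, and $O(t^{3/4}\ln t)$ overall. The rate of Loots and den Boer is thus attainable within their own policy class with leakage $\varepsilon$ under any given prior.

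*Remark 2 (competitive opponents).* Suppose that a firm hands the rest of an active epoch to a competitive policy unless the opponent follows the first five test pairs. This does not change self-play. Now let the opponent use a reaction function plus noise, where the noise changes the firm's expected revenue in period $s$ by $\xi_s$. Assume $\mathbb E|\xi_s|=O(s^{-1/2})$, as Loots and den Boer do. Passing the check requires two different answers to the price $1$, so two of the $\xi_s$ must differ by a fixed positive amount. This has probability $O(2^{-k/2})$. If $g(t)=o(\sqrt t)$, all but $O(\sqrt t)$ of the first $t$ periods therefore go to the competitive policy, in expectation.

### 4.2 | Lower bound

**Theorem 2.** *For every ball $B\subset\Xi$ there is $c>0$, depending only on $\Xi$, $\psi$, and $B$, with the following property. Let $\alpha\in\{1,2\}$ and let $g$ be a budget function. If a pair in $\Pi_\alpha$ satisfies $\mathbb E_\theta R_j(t)\le g(t)\sqrt t$ for all $t\le T$, all $\theta\in B$, and both $j$, then*

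$$\sup_{\theta\in B}L(T;\theta)\ge c\,G_\alpha(T,c).$$

*Moreover, no policy pair has $\sup_{\theta\in B}\max_j\mathbb E_\theta R_j(t)=o(\sqrt t)$.*

We perturb $\theta$ in a direction that moves the cartel price but leaves demand at the original cartel price unchanged. Sales are informative about this direction only when the firms incur regret. Accurate prices must nevertheless follow the perturbation, so they must be correlated with the noise in sales. We bound this correlation by the information that prices give an outsider, one dyadic block of periods at a time. Finally, we show that the firms together learn at least a fixed fraction of what the outsider learns.

### 4.3 | Consequences

**Corollary 1.** *Let $\alpha\in\{1,2\}$ and let $g$ be a budget function.*

*(i) Suppose that $\sum_kg_k^{-\alpha}<\infty$, and let $\varepsilon>0$. Some pair in $\Pi_\alpha$ has expected regret $O(g(t)\sqrt t)$ uniformly on $\Xi$ and $L(\infty;\mu)\le\varepsilon$ for every prior $\mu$. For $\alpha=1$, in addition, each firm predicts every price of its competitor correctly with probability at least $1-\varepsilon$.*

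*(ii) Suppose that $\sum_kg_k^{-\alpha}=\infty$. For every pair in $\Pi_\alpha$, the set of $\theta\in\Xi$ at which both $\max_j\mathbb E_\theta R_j(t)=O(g(t)\sqrt t)$ and $L(\infty;\theta)<\infty$ is meager in $\mathbb R^4$. In particular, it contains no ball.*

**TABLE 1** Order of the least worst-case leakage by time $t$. Each budget carries a sufficiently large constant factor.

| Regret budget | Shared seed only ($\Pi_1$) | Private coins allowed ($\Pi_2$) |
|---|---|---|
| $\sqrt t$ | $\ln t$ | $\ln t$ |
| $\sqrt{t\ln t}$ | $\sqrt{\ln t}$ | $\ln\ln t$ |
| $\sqrt t\,\ln t$ | $\ln\ln t$ | bounded |
| $\sqrt t\,(\ln t)^{1+\delta}$, $\delta>0$ | bounded | bounded |

The bounds are not specific to cartel prices.

**Corollary 2.** *Theorems 1 and 2 remain true with $\mathbb E_\theta\sum_{s\le t}\ell(s)$ in place of $\mathbb E_\theta R_j(t)$. In this form they also hold when $\psi(\theta)$ is the Nash equilibrium.*

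## 5 | DISCUSSION

**Contributions.** The claim that prices inevitably transfer information has an exact form in this model. At the optimal learning rate the transfer is unbounded, though only logarithmic. Slightly above that rate it can be made negligible, and with a shared seed the firms keep their ability to check each other's prices.

**The role of information limits.** A positive cap on leakage does not prevent collusion among firms that share code and a clock. By Corollary 2, it also imposes the same order of cost on firms that are learning the Nash equilibrium. In our policy the coordination resides in the target $\psi$ and the test schedule, both of which can be read from the code.

**Limitations and extensions.** We do not count information revealed while algorithms synchronize, and we do not show that the policies form an equilibrium. Our improvement in regret needs a smooth $\psi$, whereas Loots and den Boer need only Lipschitz continuity. It also relies on gains and losses canceling in expectation. For summed absolute deviations of $r_j$ from its collusive value, Lemma 1 and the Cauchy–Schwarz inequality give $O(\sqrt{g(t)}\,t^{3/4})$. Finally, Lemma 3 uses the logit form. Demand models in which own sales do not identify the cartel price are left for future research.

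## SUPPORTING INFORMATION

Constants $K\ge1$ may change from line to line. They depend only on $\Xi$, $\psi$, and, in Section EC.3, the ball $B$. We write $\mathrm{KL}$ for relative entropy. We often use that $p_j^m\lambda_j\le p_j^mv_j$ is bounded over all prices and all $\theta\in\Xi$, for each fixed $m\ge0$.

### EC.1 | Proofs of Lemmas 1–3

**Proof of Lemma 1.** By Lemma 1 of Loots and den Boer (2023), a Pareto optimal pair exceeds the monopoly prices, so that $b_jp_j>1$. It also satisfies

$$b_2p_2-1=W_0\Big(\frac{b_1p_1-1}{b_1p_1-1-v_1}\,e^{a_2-1}\Big),$$

where $W_0(x)e^{W_0(x)}=x$. Rearranging at $\mathbf p=\psi(\theta)$ gives

$$\pi_1+\pi_2=1,\qquad\text{where }\pi_j:=\frac{e^{a_j-b_j\psi_j}}{b_j\psi_j-1}>0.\tag{EC.1}$$

For arbitrary $\mathbf p$, put $\omega_j:=b_j/(b_j\psi_j-1)$ and $z_j:=b_j(p_j-\psi_j)$. Then $(\omega_jp_j-1)v_j=\pi_j(1+z_j)e^{-z_j}$, and hence

$$1-\sum_j\omega_jr_j(\mathbf p;\theta)=\lambda_0\Big(1-\sum_j(\omega_jp_j-1)v_j\Big)=\lambda_0\sum_j\pi_j\big(1-(1+z_j)e^{-z_j}\big).$$

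This vanishes at $\mathbf p=\psi$, so it equals $\sum_j\omega_j(r_j(\psi;\theta)-r_j(\mathbf p;\theta))$. Furthermore,

$$1-(1+z)e^{-z}=\int_0^zxe^{-x}\,dx\ge\tfrac16\min\{z^2,1\}.$$

By compactness, $\lambda_0$, $\pi_j$, and $b_j$ are bounded away from zero, and the positive weights $\omega_j$ are bounded. Thus $\ell(s)\le K\sum_j\omega_j(r_j(\psi;\theta)-r_j(\mathbf p(s);\theta))$. Sum over $s$ and take expectations. ∎

**Proof of Lemma 2.** Write $O=O_{\neg j}$. The price $p_{\neg j}(t)$ is a function of $O(t-1)$ and an independent coin, and $\mathbf d(t)$ is independent of the past given $\mathbf p(t)$. The chain rule therefore gives

$$H(d_j^t\mid O(t))=H(d_j^{t-1}\mid O(t-1),p_j(t))+H(d_j(t)\mid\mathbf p(t),d_{\neg j}(t)).$$

The first term on the right equals $H(d_j^{t-1}\mid O(t-1))-I(p_j(t);d_j^{t-1}\mid O(t-1))$. Induction on $t$ gives (2). ∎

**Proof of Lemma 3.** By symmetry, take $j=1$. Write $v_i(m)=e^{a_i-b_im}$ and

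$$y_{mn}:=\frac1{\lambda_1((m,n);\theta)}-1=\frac{1+v_2(n)}{v_1(m)}.$$

Then

$$e^{b_1}=\frac{y_{21}}{y_{11}},\quad e^{b_2}=\frac{y_{11}-y_{12}}{y_{12}-y_{13}},\quad \frac{v_2(1)}{v_1(1)}=\frac{y_{11}-y_{12}}{1-e^{-b_2}},\quad \frac1{v_1(1)}=y_{11}-\frac{v_2(1)}{v_1(1)},$$

and $a_i=b_i+\ln v_i(1)$. All denominators and arguments of logarithms are positive on the compact set $\mathbf m_1(\Xi)$. These formulas thus define a smooth map from a neighborhood of that set into $\Theta$, which sends $\mathbf m_1(\theta)$ to $\theta$. Compose it with $\ln\psi$. Then multiply by a smooth cutoff that equals one on $\mathbf m_1(\Xi)$ and has compact support in the neighborhood. ∎

### EC.2 | Proof of Theorem 1

Fix an active epoch $k$. Given $\theta$, the sales vectors in step (A) are independent of each other and of $U$. By Lemma 3 and Taylor's theorem, for all $i,j$,

$$|\mathbb E_\theta x_{ji}-\ln\psi_i|\le K/n_k,\qquad \mathbb E_\theta(x_{ji}-\ln\psi_i)^2\le K/n_k.\tag{EC.2}$$

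Note also that $n_k\sigma_k^2\ge g_k^2\ge1$.

*Regret.* Given the test sales, $\tilde x_j-x_{jj}$ is uniform on $[-\sigma_k/2,\sigma_k/2]$ if $\alpha=1$, and centered normal with variance $\sigma_k^2$ if $\alpha=2$. Hence $\tilde x_j-\ln\psi_j$ has mean and second moment bounded in absolute value by $K\sigma_k^2$.

The map $\mathbf x\mapsto r_j((e^{x_1},e^{x_2});\theta)$ has uniformly bounded derivatives up to order two on $\mathbb R^2$. Each period of step (C) therefore has expected regret at most $K\sigma_k^2$ in absolute value. Any initial part of the epoch contributes at most

$$K(n_k+2^k\sigma_k^2)\le Kg_k2^{k/2}.$$

An inactive epoch has at most $5n_k$ periods and obeys the same bound. Summing over $2^k\le t$ gives $Kg(t)\sqrt t$.

*Leakage.* Only the first price of step (C) contributes to (1), because every other price is fixed in advance or repeats the previous one. Active epochs satisfy $g_k\le2^{k/2}$. It thus suffices to bound this one contribution by $Kg_k^{-\alpha}$.

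Let $O$ be the competitor's information and $d$ the firm's past sales. For any forecast distribution $f(\cdot\mid O)$,

$$I(p_j;d\mid O)\le\mathbb E\,\mathrm{KL}\big(\mathbb P(p_j\in\cdot\mid d,O)\,\big\|\,f(\cdot\mid O)\big).\tag{EC.3}$$

Put $x:=x_{jj}$ and $x':=x_{\neg j,j}$. The latter is a function of $O$. By (EC.2), $\mathbb E(x-x')^2\le K\sigma_k^2/g_k^2$ under every prior.

For $\alpha=2$, forecast the log price by the normal law with mean $x'$ and variance $\sigma_k^2$. Then (EC.3) gives the bound $\mathbb E(x-x')^2/(2\sigma_k^2)\le Kg_k^{-2}$.

For $\alpha=1$, put $z:=x/\sigma_k+U_k$ and $z':=x'/\sigma_k+U_k$. Given $U$, the price is equivalent to $\lfloor z\rfloor$. Let $f$ be the law of $\lfloor z'+\zeta/g_k\rfloor$, where $\zeta$ is independent with density $e^{-|\zeta|}/2$. The divergence in (EC.3) is then $-\ln f(\lfloor z\rfloor)$. Define

$$\Delta:=g_k|z-z'|,\qquad \Gamma:=g_k\operatorname{dist}(z,\mathbb Z).$$

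We have $\mathbb E\Delta^2\le K$, and $\Gamma$ is uniform on $[0,g_k/2]$ and independent of $\Delta$.

The number $f(\lfloor z\rfloor)$ is the probability that $\zeta$ lies in a translate, by $\pm\Delta$, of an interval of length $g_k\ge1$ that contains $0$ and $(-\Gamma,\Gamma)$. This gives two bounds. Always,

$$f(\lfloor z\rfloor)\ge e^{-\Delta}\,\mathbb P(0<\zeta<\tfrac12)\ge e^{-\Delta-2}.$$

If $\Gamma\ge\Delta+1$, then $f(\lfloor z\rfloor)\ge1-e^{-(\Gamma-\Delta)}$, so that $-\ln f(\lfloor z\rfloor)\le2e^{-(\Gamma-\Delta)}$. Integrating over $\Gamma$ yields

$$\mathbb E[-\ln f(\lfloor z\rfloor)]\le\frac2{g_k}\,\mathbb E\big[(\Delta+1)(\Delta+2)+1\big]\le\frac K{g_k}.$$

*Predictions.* A wrong prediction means $\lfloor z\rfloor\ne\lfloor z'\rfloor$, which forces $\Gamma\le\Delta$. This has probability at most $2\,\mathbb E\Delta/g_k\le K/g_k$. Sum over firms and active epochs. ∎

### EC.3 | Proof of Theorem 2

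#### EC.3.1 | Reduction to an outside observer

The information that prices give an observer who sees no sales is

$$\bar L(t;\theta):=\mathbb E_\theta\,\mathrm{KL}\Big(\mathbb P_\theta(\mathbf d^t\in\cdot\mid U,\mathbf p^t)\,\Big\|\,\bigotimes_{s\le t}\lambda(\cdot\mid\mathbf p(s))\Big).$$

The next lemma is a factorization inequality for relative entropy. The passage from one period to many is standard; compare Caputo and Parisi (2021).

**Lemma EC.1.** $\bar L(t;\theta)\le KL(t;\theta)$.

*Proof.* For laws $\nu,\lambda$ of a sales sequence, put

$$C_j(\nu\|\lambda):=\mathbb E_\nu\,\mathrm{KL}\big(\nu(d_j^t\in\cdot\mid d_{\neg j}^t)\,\|\,\lambda(d_j^t\in\cdot\mid d_{\neg j}^t)\big).$$

If $\nu$ and $\lambda$ are the two laws in the definition of $\bar L$, then (2) says that $L=\mathbb E_\theta[C_1+C_2]$. It thus suffices to prove

$$\mathrm{KL}(\nu\|\lambda)\le K\big(C_1(\nu\|\lambda)+C_2(\nu\|\lambda)\big)\tag{EC.4}$$

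for every $\nu$ and every product $\lambda$ of logit laws.

First let $t=1$, and label the outcomes $0,1,2$. By continuity we may assume that $f_i:=\nu_i/\lambda_i>0$ for all $i$. Put

$$\Phi(x,m):=x\ln(x/m)-x+m,\qquad m_j:=\frac{\nu_0+\nu_j}{\lambda_0+\lambda_j}.$$

Then $C_j=\lambda_0\Phi(f_0,m_j)+\lambda_j\Phi(f_j,m_j)$. By symmetry, assume $m_1\le m_2$. Since $\sum_i\lambda_i\Phi(f_i,m)=\mathrm{KL}(\nu\|\lambda)+\Phi(1,m)$ and $\Phi\ge0$,

$$\mathrm{KL}(\nu\|\lambda)\le C_2+\lambda_1\Phi(f_1,m_2).$$

If $f_1\ge m_2$, the last term is at most $\lambda_1\Phi(f_1,m_1)\le C_1$, because $\Phi(x,\cdot)$ decreases on $(0,x]$.

Suppose instead that $f_1<m_2$. We always have $\Phi(x,m)\ge(\sqrt x-\sqrt m)^2$. For $x\le m$ we also have $\Phi(x,m)\le(x-m)^2/m\le4(\sqrt x-\sqrt m)^2$. The triangle inequality along $\sqrt{f_1},\sqrt{m_1},\sqrt{f_0},\sqrt{m_2}$ now gives

$$\Phi(f_1,m_2)\le12\big(\Phi(f_1,m_1)+\Phi(f_0,m_1)+\Phi(f_0,m_2)\big).$$

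As $\lambda_1\le e^{a_1}\lambda_0\le K\lambda_0$, this proves (EC.4) for $t=1$.

For general $t$, let $\nu^{(s)}$ be the law of $\mathbf d(s)$ given $\mathbf d^{s-1}$ under $\nu$, and let $\lambda^{(s)}$ be the $s$th factor of $\lambda$. The chain rule gives $\mathrm{KL}(\nu\|\lambda)=\sum_s\mathbb E_\nu\mathrm{KL}(\nu^{(s)}\|\lambda^{(s)})$. It also writes $C_j(\nu\|\lambda)$ as a sum whose $s$th term compares $\nu(d_j(s)\in\cdot\mid d_j^{s-1},d_{\neg j}^t)$ with $\lambda^{(s)}(d_j(s)\in\cdot\mid d_{\neg j}(s))$. By convexity, dropping $d_{\neg j}(s+1),\dots,d_{\neg j}(t)$ from the conditioning can only decrease this term. Hence

$$C_j(\nu\|\lambda)\ge\sum_s\mathbb E_\nu C_j(\nu^{(s)}\|\lambda^{(s)}),$$

and (EC.4) follows from the case $t=1$. ∎

#### EC.3.2 | Accurate prices are correlated with sales noise

Let $\mathbf u(\theta):=(\psi_1(\theta),1,0,0)$ and $\partial:=\mathbf u\cdot\nabla_\theta$. At fixed prices, $\partial\ln v_1=\psi_1-p_1$ and $\partial v_2=0$.

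We claim that $\partial\psi$ never vanishes. At a point with $\partial\psi=0$, applying $\partial$ to (EC.1) would give $-\pi_1\psi_1/(b_1\psi_1-1)=0$, which is false.

There are therefore a vector $\mathbf w\in\mathbb R^2$ and a closed ball $B'\subset B$ on which $y(\theta):=\mathbf w\cdot\psi(\theta)$ satisfies $\partial y\ge1$. Fix a smooth probability density $\mu$ with compact support in the interior of $B'$. In the rest of Section EC.3, $\theta$ is drawn from $\mu$, and $\mathbb E$ includes this draw.

The score of period $s$ in the direction $\mathbf u$ is

$$X(s):=\partial\ln\lambda(\mathbf d(s)\mid\mathbf p(s))=(\psi_1-p_1(s))\big(d_1(s)-\lambda_1(\mathbf p(s);\theta)\big).$$

Given $\theta$, the past, and $\mathbf p(s)$, it has mean zero. Write $S(t):=\sum_{s\le t}X(s)$.

Let $\eta_0:=\min_\Xi b_1/2$ and $z:=\psi_1-p_1(s)$, so that $\lambda_1\le Ke^{-2\eta_0|z|}$. For $|\eta|\le\eta_0$ and $\mathbf d(s)\sim\lambda(\cdot\mid\mathbf p(s))$, we obtain

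$$\ln\mathbb E_\lambda e^{\eta X(s)}\le\lambda_1(e^{\eta z}-1-\eta z)\le\lambda_1\eta^2z^2e^{\eta_0|z|}\le K\eta^2\ell(s).\tag{EC.5}$$

Likewise, $\mathbb E_\lambda X(s)^2\le\lambda_1z^2\le K\ell(s)$.

Put $t_{-1}:=0$ and $t_i:=2^i$ for $i\ge0$, and define

$$V_i:=\sum_{t_{i-1}<s\le t_i}\ell(s),\qquad Q_k:=\sum_{i=0}^k2^{(k-i)/4}V_i.$$

**Lemma EC.2.** *There is $c_0>0$ with the following property. If $0<\sigma\le c_0$ and $\mathbb EQ_k\le\sigma^22^k$, then there is a function $F$ of $(\theta,\mathbf p^{t_k})$ such that*

$$|F|\le K\sigma,\qquad F=0\ \text{ when }Q_k>K\sigma^22^k,\qquad \mathbb E[F\,S(t_k)]\ge\tfrac12.$$

*Proof.* Project each $\mathbf w\cdot\mathbf p(s)$ onto the interval $y(B')$, and let $Y$ be the average of these projections over $s\le t_k$. Put $\rho:=(2^{-k}Q_k)^{1/2}$. Each projection is within $K\sqrt{\ell(s)}$ of $y(\theta)$, so $|Y-y|\le K\rho$.

The number $\rho$ is a weighted Euclidean norm of $(\sqrt{\ell(s)})_{s\le t_k}$, with total weight at most $\sum_{m\ge0}2^{-3m/4}<3$. For a fixed price path, each $\sqrt{\ell(s)}$ is $K$-Lipschitz in $\theta$. Hence so is $\rho$.

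Let $\chi(x):=\min\{1,\max\{2-x,0\}\}$. For a constant $M$ to be chosen, set

$$F:=(Y-y)\,\chi\big(\rho/(M\sigma)\big).$$

Then $|F|\le2KM\sigma$, and $F=0$ when $\rho\ge2M\sigma$. For a fixed price path, $F$ is Lipschitz in $\theta$, and almost everywhere

$$|\partial F|\le K+2KM\sigma\cdot\frac K{M\sigma}=:K',$$

where $K'$ does not depend on $M$. On $\{\rho<M\sigma\}$ we have $-\partial F=\partial y\ge1$. The complement has probability at most $M^{-2}$, by Markov's inequality. Choosing $M^2=4(1+K')$ gives $-\mathbb E\,\partial F\ge3/4$.

Now fix the seed, the coins, and a sales sequence. This fixes the price path, and the sequence has probability $P_\theta=\prod_{s\le t_k}\lambda(\mathbf d(s)\mid\mathbf p(s))$. The vector field $FP_\theta\mu\mathbf u$ is Lipschitz with compact support, so its divergence integrates to zero. Sum over the finitely many sales sequences, and average over the seed and coins. This gives

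$$\mathbb E[F\,S(t_k)]=-\mathbb E\,\partial F-\int\mathbb E_\theta[F]\operatorname{div}(\mu\mathbf u)\,d\theta\ge\tfrac34-K\sigma.$$

The right side is at least $1/2$ if $c_0$ is small enough. ∎

#### EC.3.3 | Correlation requires leakage

Let $\mathcal G_t$ be the $\sigma$-algebra generated by $(\theta,U,\mathbf p^t)$, and let $\bar L(t):=\int\bar L(t;\theta)\mu(\theta)\,d\theta$. Then

$$\bar L(t)=\sum_{s\le t}H(\mathbf d(s)\mid\theta,\mathbf p(s))-H(\mathbf d^t\mid\mathcal G_t).$$

For $a<t$, write $\mathbf d^{a,t}:=(\mathbf d(a+1),\dots,\mathbf d(t))$. Since $H(\mathbf d^t\mid\mathcal G_t)\le H(\mathbf d^a\mid\mathcal G_a)+H(\mathbf d^{a,t}\mid\mathcal G_t)$,

$$\bar L(t)-\bar L(a)\ge\mathbb E\,\mathrm{KL}\Big(\mathbb P(\mathbf d^{a,t}\in\cdot\mid\mathcal G_t)\,\Big\|\bigotimes_{a<s\le t}\lambda(\cdot\mid\mathbf p(s))\Big).\tag{EC.6}$$

In particular, $\bar L$ is nondecreasing.

**Lemma EC.3.** *Consider a pair in $\Pi_\alpha$, times $0\le a<b\le t$, and $\kappa\ge1$. Let $F$ be $\mathcal G_t$-measurable with $|F|\le1$, and suppose that $F=0$ whenever $\sum_{a<s\le b}\ell(s)>\kappa$. Put $J:=\bar L(t)-\bar L(a)$. Then for all $\gamma\in(0,1]$,*

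$$\mathbb E\big[F\,(S(b)-S(a))\big]\le K\sqrt\kappa\,\big(\gamma+\gamma^{1-\alpha}J\big).$$

*Proof for $\alpha=2$.* Put $\eta:=\eta_0\gamma F/\sqrt\kappa$. It is $\mathcal G_t$-measurable and satisfies $|\eta|\le\eta_0$. Conditionally on $\mathcal G_t$, apply the Donsker–Varadhan inequality

$$\mathbb E_\nu f\le\mathrm{KL}(\nu\|\lambda)+\ln\mathbb E_\lambda e^f$$

to the two laws in (EC.6), with $f=\eta(S(b)-S(a))$. By (EC.5), the logarithmic term is at most $K\eta^2\sum_{a<s\le b}\ell(s)\le K\gamma^2$. Thus $\mathbb E[\eta(S(b)-S(a))]\le J+K\gamma^2$. Multiply by $\sqrt\kappa/(\eta_0\gamma)$.

*Proof for $\alpha=1$.* Given $U$, the price path is a function of the sales, so it takes finitely many values. At the realized sales,

$$\mathbb P(\mathbf d^t\mid\mathcal G_t)=\frac{\prod_{s\le t}\lambda(\mathbf d(s)\mid\mathbf p(s))}{\mathbb P(\mathbf p^t\mid\theta,U)}.$$

Hence $\bar L(t)=H(\mathbf p^t\mid\theta,U)$ and $J=H(\mathbf p^t\mid\mathcal G_a)$.

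Let $\tilde S$ be the sum of $X(s)$ over those $s\in(a,b]$ for which $\ell(a+1)+\dots+\ell(s)\le\kappa$. Then $F\,(S(b)-S(a))=F\tilde S$. Whether period $s$ is included is determined before $\mathbf d(s)$ is drawn. Therefore $\mathbb E[\tilde S\mid\mathcal G_a]=0$. Iterating (EC.5) with $\eta=\pm\eta_0/\sqrt\kappa$ also gives

$$\mathbb E\big[e^{\eta_0|\tilde S|/\sqrt\kappa}\mid\mathcal G_a\big]\le K.$$

Condition on $\mathcal G_a$. Choose a most likely value of $\mathbf p^t$, let $A$ be the event that $\mathbf p^t$ differs from it, and let $\beta:=\mathbb P(A\mid\mathcal G_a)$. Off $A$, the function $F$ equals a constant $f$. By Jensen's inequality on $A$,

$$\mathbb E[F\tilde S\mid\mathcal G_a]=\mathbb E[(F-f)\tilde S\mid\mathcal G_a]\le2\,\mathbb E[\mathbb 1_A|\tilde S|\mid\mathcal G_a]\le\frac{2\sqrt\kappa}{\eta_0}\,\beta\ln\frac K\beta\le K\sqrt\kappa\,\beta\ln\frac e\beta .$$

Let $h$ be the entropy of the conditional law of $\mathbf p^t$. If $\beta\le1/2$, then $h\ge\beta\ln(1/\beta)$. If $\beta>1/2$, every path has probability below $1/2$, so $h\ge\ln2$. In both cases $\beta\ln(e/\beta)\le3h$. Since $\mathbb Eh=J$, we obtain the bound $K\sqrt\kappa J$, which implies the claim. ∎

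#### EC.3.4 | Adding the time scales

Fix $k$ with $2^k\le T$ and $g_k\le c2^{k/2}$. By Lemma 1 and the monotonicity of $g$, we have $\mathbb EV_i\le Kg_k2^{i/2}$ for $i\le k$. Hence $\mathbb EQ_k\le K_1g_k2^{k/2}$ for a constant $K_1\ge1$.

Put $\sigma^2:=K_1g_k2^{-k/2}$. If $c\le c_0^2/K_1$, then Lemma EC.2 applies and provides a function $F$. Where $F\ne0$,

$$V_i\le\kappa_i:=Kg_k2^{k/2}2^{-(k-i)/4}\qquad(0\le i\le k).$$

Note that $\kappa_i\ge1$ and $\sigma\sqrt{\kappa_i}\le Kg_k2^{-(k-i)/8}$.

Let $\delta_m:=\bar L(t_m)-\bar L(t_{m-1})\ge0$. Apply Lemma EC.3 to $F/(K\sigma)$ with $(a,b,t)=(t_{i-1},t_i,t_k)$, and sum over $i$. For a constant $K_2\ge1$ and every $\gamma\in(0,1]$, this gives

$$\tfrac12\le K_2g_k\big(\gamma+\gamma^{1-\alpha}A_k\big),\qquad A_k:=\sum_{i=0}^k2^{-(k-i)/8}(\delta_i+\dots+\delta_k).$$

The choice $\gamma=1/(4K_2g_k)$ yields

$$A_k\ge(4K_2g_k)^{-\alpha}.$$

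Sum this over all admissible $k$. The total coefficient of a given $\delta_m$ is at most

$$\sum_{i\le m}\sum_{k\ge m}2^{-(k-i)/8}\le(1-2^{-1/8})^{-2}.$$

Together with Lemma EC.1, this shows

$$G_\alpha(T,c)\le K\bar L(T)\le K\int L(T;\theta)\mu(\theta)\,d\theta,$$

with $K$ independent of $c$. Taking $c$ small enough proves the first claim.

For the second claim, suppose that regret is $o(\sqrt t)$ uniformly on $B$. Then $\mathbb EQ_k=o(2^{k/2})$, so Lemma EC.2 applies for large $k$ with $\sigma^2=o(2^{-k/2})$. The scores are martingale differences, so $\mathbb ES(t_k)^2\le K\mathbb EQ_k\le K\sigma^22^k$. The Cauchy–Schwarz inequality gives $1/2\le K\sigma^22^{k/2}\to0$, a contradiction. ∎

### EC.4 | Proofs of the corollaries

**Proof of Corollary 1.** For (i), apply Theorem 1 to $Ag$ with $A$ large.

For (ii), let $E_M$ be the set of $\theta\in\Xi$ such that $\max_j\mathbb E_\theta R_j(t)\le Mg(t)\sqrt t$ and $L(t;\theta)\le M$ for all $t$. The set in question is $\bigcup_{M\in\mathbb N}E_M$. We show that each $E_M$ is closed and has empty interior.

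The functions $\lambda_i$ and $r_j$ are bounded and Lipschitz in $\theta$, uniformly in prices. Hence the law of $(U,\mathbf p^t,\mathbf d^t)$ is continuous in $\theta$ in total variation, and $\mathbb E_\theta R_j(t)$ is continuous.

The conditional entropy of a variable with finitely many values is also continuous in total variation. Indeed, it is the infimum of the expected logarithmic loss over all forecasts. Mixing each forecast with the uniform law, with weight $\delta$, makes the losses uniformly bounded and raises the infimum by at most $-\ln(1-\delta)$. The entropy is thus a uniform limit of Lipschitz functions of the law. By (2), $L(t;\theta)$ is continuous, so $E_M$ is closed.

If $E_M$ contained a ball, Theorem 2 with budget function $Mg$ would make the leakage unbounded on that ball, because the series diverges. This contradicts the definition of $E_M$. The last assertion of (ii) follows from Baire's theorem. ∎

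**Proof of Corollary 2.** Section EC.2 uses only that $\psi$ is positive and $C^2$. In step (C) we have $\ell(s)\le K\sum_j(\tilde x_j-\ln\psi_j)^2$, so the same argument bounds $\mathbb E_\theta\sum_{s\le t}\ell(s)$ by $Kg(t)\sqrt t$.

Section EC.3 uses Pareto optimality in two places: through Lemma 1, which is no longer needed, and to show that $\partial\psi\ne0$. The Nash equilibrium is a smooth function of $\theta$ (Loots & den Boer, 2023, proof of Theorem 1). It satisfies the first-order condition $b_1\psi_1(1-\lambda_1(\psi;\theta))=1$. At a point with $\partial\psi=0$, applying $\partial$ to this identity would give $\psi_1(1-\lambda_1)=0$, which is false. ∎
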